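\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,eurosym,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\hK}{\widehat K}
\newcommand{\hS}{\widehat S}
\newcommand{\hJ}{\widehat J}
\newcommand{\cK}{\mathcal K}

\begin{document}

\title[The least cost of guaranteeing a renewable target]{The least cost of guaranteeing a renewable target with capacity-dependent production subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonnegative production subsidies that depend on the installed capacity, in the deterministic mean field model of Alasseur, Basei, Bertucci and Cecchin with a fixed reserve. We first replace their monotonicity assumption by a single crossing condition, which is necessary and sufficient for all equilibria to converge to the same capacity. For a given long-run target above the initial capacity, we show that a decreasing subsidy costs more than a constant one. We then consider finitely many dated targets, the last of which needs a subsidy but leaves the spot price above the production cost. We find the exact infimum of the cost of a subsidy under which every equilibrium meets them. It is approached by paying the break-even premium, together with bonuses at the target dates. This cost is at most $rT/(1-e^{-rT})$ times the cost of any nonnegative time-dependent production subsidy meeting the targets, where $r$ is the discount rate and $T$ the last date. The factor is optimal over the parameters of the model. In the examples which show this, a capacity-dependent installation subsidy achieves the lower cost with a unique equilibrium.
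\end{abstract}

\maketitle

\section{Introduction}

Public objectives for renewable electricity are usually stated as capacities to be reached by given dates. Each new plant lowers the spot price received by the others, so that an ambitious objective may need lasting public support. This support is often indexed on the state of the market: a premium may decline with the installed capacity, or fill the gap between the spot price and a guaranteed price. The return on an investment then depends on what the other investors are expected to do. A regulator must therefore ask what a scheme costs if all goes as planned, and also whether pessimistic expectations can make it fail.

Mean field games \cite{LL} describe such interactions among many small agents. Alasseur, Basei, Bertucci and Cecchin \cite{ABBC} proposed a model in which the value of a unit of capacity solves a one-dimensional master equation. Using the monotone theory (see \cite{Bertucci}), they prove well-posedness when the revenue of a plant, subsidy included, decreases with the total capacity. They optimize constant subsidies, for which support to production and support to installation are equivalent. They also study a two-parameter family of decreasing production subsidies, which they find preferable to constant ones.

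The model has since been extended to heterogeneous producers on a finite horizon \cite{HLS}, and to common noise with a planner who controls an installation subsidy \cite{CW}. In other models, optimal subsidies to entry or investment are obtained in \cite{DPTT,Pavlis} by optimizing over the behaviour that they induce, as we also do. The time profile of adoption subsidies is the subject of \cite{LaLe}. To our knowledge, the least cost of a general capacity-dependent production subsidy in the model of \cite{ABBC} has not been determined.

The difficulty is that cheap subsidies increase with the capacity, which can destroy monotonicity and create self-fulfilling equilibria. This mechanism is known from the work of Krugman \cite{Krugman} and Matsuyama \cite{Matsuyama} on increasing returns. The idea of pricing the requirement that \emph{every} equilibrium be satisfactory comes from contract theory \cite{Segal,Winter}. In dynamic economies, policies that rule out coordination failures are studied in \cite{Sturm,ABT}, with welfare as the objective. Our objective is the budget of the regulator.

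In this paper we determine how far capacity-dependent production subsidies can be improved. We work in the competitive deterministic model of \cite{ABBC} with a fixed reserve. The planner knows the parameters and commits to a bounded, nonnegative and Lipschitz subsidy which makes the first plant profitable. The final target exceeds the initial capacity, needs a subsidy, and leaves the spot price above the production cost. We obtain the following results.
\begin{itemize}
\item All equilibria converge to the same capacity if and only if the subsidy crosses the break-even subsidy exactly once (Theorem \ref{thm:crossing}). The speed of development then cannot grow as fast as the discount rate $r$.
\item For a given long-run target, a decreasing subsidy costs more than the constant one, which reverses the comparison made in \cite[\S2.4]{ABBC}. In the monotone class considered there, the cheapest nonnegative subsidy is a price floor (Proposition \ref{prop:monotone}).
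\item For any finite list of dated targets, we compute the infimum $\hJ$ of the cost of meeting them in every equilibrium. A subsidy with an equilibrium that meets them for less has another equilibrium that never reaches the final target (Theorem \ref{thm:lower}).
\item The cost $\hJ$ is at most $rT/(1-e^{-rT})$ times the cost of any nonnegative time-dependent production subsidy meeting the targets, where $T$ is the last date. For each $r$ and $T$, no smaller factor holds for all values of the other parameters (Theorems \ref{thm:ratio} and \ref{thm:sharp}).
\end{itemize}
In the examples proving this last claim, the lower cost is achieved by a capacity-dependent installation subsidy with a unique equilibrium (Proposition \ref{prop:install}). Hence the equivalence of the two instruments does not extend from constant to capacity-dependent subsidies.

Section \ref{sec:model} describes the equilibria under a general subsidy and treats the monotone class. Section \ref{sec:target} contains the lower bound and the comparison with the other instruments.

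\section{Renewable capacity development with a general subsidy}
\label{sec:model}

\subsection{The model}
We keep the parameters of \cite{ABBC}. These are the discount rate $r>0$, the decay rate $\delta>0$, the inverse friction $\lambda>0$, the yearly hours of production $h>0$, and the costs of installation $\alpha\ge0$ and of production $c\ge0$. At capacity $k\ge 0$ the spot price is $p/(k+\varepsilon)$, where $p>0$, and $\varepsilon>0$ includes the reserve. We write
\[
\rho=r+\delta,\qquad g(k)=h\Big(\frac p{k+\varepsilon}-c\Big)^+ .
\]
Suppose that a unit of capacity receives a yearly subsidy $s_t$, which is bounded, continuous and nonnegative. The capacity $K_t\ge0$ and the value $u_t$ of a unit satisfy
\begin{equation}\label{eq:model}
\dot K_t=\lambda(u_t-\alpha)-\delta K_t,\qquad
u_t=\int_t^\infty e^{-\rho(\tau-t)}\big(g(K_\tau)+s_\tau\big)\,d\tau .
\end{equation}
We call a solution $K$ of \eqref{eq:model}, for some such $s$, a \emph{subsidized path}. Unless stated otherwise, it starts from a given $k_0\ge0$.

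The \emph{break-even subsidy} is the one which keeps the capacity constant at the level $k$:
\[
\sigma(k)=\rho\Big(\alpha+\frac{\delta k}\lambda\Big)-g(k).
\]
It is Lipschitz and concave, and
\begin{equation}\label{eq:slope}
\lambda\big(\sigma(k')-\sigma(k)\big)\ge\rho\delta(k'-k)\qquad\text{for }k'\ge k.
\end{equation}
In particular $\sigma^-=\max(-\sigma,0)$ is convex and nonincreasing. Throughout, the target $\bar k$ satisfies
\[
\bar k>k_0,\qquad \sigma(\bar k)>0,\qquad g(\bar k)>0 .
\]

In \eqref{eq:model}, $u$ is the only bounded solution of $\dot u=\rho u-g(K)-s$. Eliminating $u$, we see that a nonnegative $K$ solves \eqref{eq:model} if and only if it is $C^2$, $K$ and $\dot K$ are bounded, and
\begin{equation}\label{eq:second}
r\dot K_t-\ddot K_t=\lambda\big(s_t-\sigma(K_t)\big).
\end{equation}
Thus the path determines the subsidy. As in \cite[\S2.3]{ABBC}, the planner pays only for the new capacity $S_t=K_t-k_0e^{-\delta t}$, so the cost is
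\[
J(K)=\av{sS},\qquad\text{where}\quad \av{f}=\int_0^\infty e^{-rt}f_t\,dt .
\]
A \emph{test function} is a bounded Lipschitz function $\varphi$ on $[0,\infty)$ with $\varphi_0=0$; an example is $S$. Integrating \eqref{eq:second} by parts gives, for every test function,
\begin{equation}\label{eq:weak}
\av{s\varphi}=\lambda^{-1}\av{\dot K\dot\varphi}+\av{\sigma(K)\varphi}.
\end{equation}

\medskip
\textbf{Capacity-dependent subsidies.}
A \emph{rule} is a bounded Lipschitz function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)>\sigma(0)$. This last inequality is the admissibility condition of \cite[\S2.3]{ABBC}: the first plant is profitable. An \emph{equilibrium} of $\psi$ is a subsidized path with $s_t=\psi(K_t)$. Since the spot price determines the capacity, rules include subsidies indexed on the price. In \cite{ABBC} the subsidy is counted per hour and placed inside the positive part. Up to the factor $h$, this makes no difference where $g>0$, and in particular on $[0,\bar k]$.

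We set
\[
F=\lambda(\psi-\sigma),
\]
so that $F$ is Lipschitz, $F(0)>0$, and $F(k)\to-\infty$ as $k\to\infty$. The master equation is
\begin{equation}\label{eq:master}
-\rho U+\big(\lambda(U-\alpha)-\delta k\big)U'+g+\psi=0 .
\end{equation}
By a solution we mean a bounded Lipschitz function on $[0,\infty)$ which satisfies it almost everywhere, with $U(0)\ge\alpha$. In terms of the speed $v(k)=\lambda(U(k)-\alpha)-\delta k$, it reads
\begin{equation}\label{eq:speed}
vv'=rv-F .
\end{equation}

\subsection{Stationary state and convergence}
Equation \eqref{eq:speed} is the phase plane equation of travelling fronts, and we solve it by the classical substitution $E=v^2/2$.

\begin{lem}\label{lem:orbit}
Let $F(k^*)=0$. Let $I\subset[0,\infty)$ be a closed interval with endpoint $k^*$ such that $(k^*-k)F(k)>0$ on $I\setminus\{k^*\}$. There is a Lipschitz function $v$ on $I$, with $v(k^*)=0$, which on $I\setminus\{k^*\}$ is $C^1$, has the sign of $k^*-k$, solves \eqref{eq:speed} and satisfies $v'<r$. From any point of $I$, the solution of $\dot K=v(K)$ is a monotone equilibrium converging to $k^*$.
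\end{lem}

\begin{proof}
By the symmetry $(k,v,F)\mapsto(2k^*-k,-v,-F)$ of \eqref{eq:speed}, it is enough to treat an interval on the left of $k^*$. Let $L$ be the Lipschitz constant of $F$. By Peano's theorem and sublinear growth, the equation
\begin{equation}\label{eq:energy}
E'=r\sqrt{2E^+}-F
\end{equation}
has a solution on $I$ with $E(k^*)=0$. On the left of $k^*$ we have $E'<0$ wherever $E\le0$. If $E(k_1)\le0$ for some $k_1<k^*$, we would thus get $E(k^*)<0$. Hence $E>0$ there, and $v=\sqrt{2E}$ solves \eqref{eq:speed} with $v'=r-F/v<r$. Moreover $E(k)\le\int_k^{k^*}F$, so that $v(k)\le\sqrt L\,(k^*-k)$.

It remains to bound $z=-v'=F/v-r$ from above. This function is locally Lipschitz on the left of $k^*$, and $vz'=F'+z(z+r)$ almost everywhere. Suppose that $z(k_1)>\sqrt L$. Then $z$ increases on $[k_1,k^*)$, where $z'\ge az^2/v$ with $a=1-L/z(k_1)^2>0$. This gives $1/z(k_1)\ge a\int_{k_1}^{k^*}dk/v=\infty$, which is absurd. So $v$ is Lipschitz. The last claim follows from \eqref{eq:second}.
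\end{proof}

We call \emph{trap} an equilibrium starting from $k_0$ with $\sup_tK_t<\bar k$.

\begin{thm}\label{thm:crossing}
Let $\psi$ be a rule.
\begin{enumerate}
\item[(a)] The master equation \eqref{eq:master} has at most one solution.
\item[(b)] There is an equilibrium from $k_0$. If $\psi(k)\le\sigma(k)$ for some $k\in[k_0,\bar k)$, there is a trap.
\item[(c)] All equilibria, from all initial capacities, converge to a given $k^*$ if and only if
\begin{equation}\label{eq:crossing}
\psi>\sigma\ \text{ on }[0,k^*),\qquad \psi<\sigma\ \text{ on }(k^*,\infty).
\end{equation}
In this case \eqref{eq:master} has a solution, and from each initial capacity the only equilibrium is the solution of $\dot K=v(K)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We use the $L^1$ argument for conservation laws \cite{Kruzhkov}. Given the speeds $v_1,v_2$ of two solutions, let $d=v_1-v_2$ and $\bar v=(v_1+v_2)/2$. Then $(\bar vd)'=rd$, hence $(\bar v|d|)'=r|d|$, almost everywhere. Now $\bar v(0)\ge0$, and $\bar v(M)<0$ for large $M$ because solutions are bounded. Thus $\int_0^M|d|\le0$.

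(b) If $F(k_0)=0$, the constant path is an equilibrium. If $F(k_0)<0$, we apply Lemma \ref{lem:orbit} with the last zero of $F$ below $k_0$. Both equilibria are traps. If $F(k_0)>0$, we use the first zero above $k_0$, which is less than $\bar k$ under the stated assumption.

(c) Each zero of $F$ gives a constant equilibrium. As $F(0)>0$ and $F$ is negative at infinity, \eqref{eq:crossing} is necessary. Conversely, assume \eqref{eq:crossing} and define $v$ by Lemma \ref{lem:orbit} on both sides of $k^*$. The function $U=\alpha+(v+\delta k)/\lambda$ is bounded, since $U(k)$ is the value $u_0$ of an equilibrium starting from $k$. Hence it is a solution of \eqref{eq:master}.

Let $K$ be any equilibrium and consider the bounded function $w=\dot K-v(K)$. Where $w\neq0$, the times at which $K=k^*$ are isolated. At the other times, \eqref{eq:second} and \eqref{eq:speed} give
\[
\dot w=\big(r-v'(K)\big)w=\frac{F(K)}{v(K)}\,w .
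\]
So $|w|$ is nondecreasing. If $w_{t_0}>0$, then $\dot K\ge v(K)+w_{t_0}$ after $t_0$, and $K$ eventually stays in a compact subset of $(k^*,\infty)$. If $w_{t_0}<0$, it eventually stays in a compact subset of $[0,k^*)$. On such sets $F/v$ has a positive lower bound, so $w$ would be unbounded. Therefore $w=0$.
\end{proof}

\begin{rem}
If $g+\psi$ is nonincreasing, as in \cite[\S2.4]{ABBC}, then $F$ is strictly decreasing and \eqref{eq:crossing} holds. Under \eqref{eq:crossing} alone, the monotonicity of $U$ is replaced by $v'<r$. Along an increasing equilibrium this means that $\ddot K<r\dot K$. The planner thus cannot wait and then build quickly, which is the source of the lower bound in Section \ref{sec:target}.
\end{rem}

We shall construct rules from paths. A subsidized path is \emph{regular} if $\dot K>0$, $s_0>\sigma(k_0)$, and $\ddot K$ is Lipschitz with $|\ddot K|+|\dddot K|\le C\dot K$ almost everywhere, for some constant $C$.

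\begin{lem}\label{lem:rule}
Let $K$ be a regular path with limit $k^*$. There is a rule for which \eqref{eq:master} has a solution and $K$ is the equilibrium given by $\dot K=v(K)$. If $r\dot K-\ddot K>0$ at all times, this rule satisfies \eqref{eq:crossing}.
\end{lem}

\begin{proof}
Define $\psi(K_t)=s_t$ and $v(K_t)=\dot K_t$. By regularity and \eqref{eq:second}, both functions are Lipschitz on $[k_0,k^*)$, and \eqref{eq:speed} holds there. Extend $\psi$ continuously by constants. As $K$ is bounded, $v$ tends to $0$ at $k^*$, so $F(k^*)=0$. Since $\sigma$ is increasing, $F>0$ on $[0,k_0]$ and $F<0$ on $(k^*,\infty)$. Thus $\psi$ is a rule, and the last claim follows from $F(K)=r\dot K-\ddot K$.

Extend $v$ to $[k^*,\infty)$ by Lemma \ref{lem:orbit}. Extend it to $[0,k_0]$ by solving \eqref{eq:energy} from $E(k_0)=\dot K_0^2/2$; this solution stays positive by the argument of that lemma. The corresponding $U$ is bounded as in the proof of Theorem \ref{thm:crossing}(c).
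\end{proof}

\subsection{Constant subsidy, decreasing subsidies and price floor}
We now consider the monotone rules with stationary state $\bar k$, that is,
\begin{equation}\label{eq:class}
g+\psi\ \text{ is nonincreasing},\qquad \psi(\bar k)=\sigma(\bar k).
\end{equation}
Each has a unique equilibrium, hence a well-defined cost. This class contains the constant rule $\sigma(\bar k)$ and the price floor $\psi_f=\big(\sigma(\bar k)+g(\bar k)-g\big)^+$.

\begin{prop}\label{prop:monotone}
The constant rule is the cheapest nonincreasing rule satisfying \eqref{eq:class}. The price floor is the cheapest of all rules satisfying \eqref{eq:class}. In both cases the minimizer is unique on $[k_0,\bar k]$.
\end{prop}

\begin{proof}
Let $\psi_1$ be the claimed minimizer and $\psi$ a competitor. In both cases $\psi_1$ is nondecreasing and $\psi\ge\psi_1$ on $[k_0,\bar k]$. The function $(v_1^2-v^2)/2$ vanishes at $\bar k$. On $[k_0,\bar k)$ its derivative is $r(v_1-v)+\lambda(\psi-\psi_1)$, which is positive wherever the function is positive. Hence $v_1\le v$, and the equilibria satisfy $K^1\le K$. It follows that
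\[
\psi(K_t)S_t\ge\psi_1(K_t)S_t\ge\psi_1(K^1_t)S^1_t .
\]
The first inequality is strict on a time interval unless $\psi=\psi_1$ on $[k_0,\bar k]$.
\end{proof}

In \cite[\S2.4]{ABBC}, the rule $h\big(c^1_{sub}/(k+\varepsilon)+c^2_{sub}\big)$ with $c^1_{sub}>0$ is preferred to the constant one because $c^1_{sub}$ has the smaller coefficient in the cost. However, for a fixed target, lowering $c^2_{sub}$ by one unit requires raising $c^1_{sub}$ by $\bar k+\varepsilon$ units. Once this is accounted for, the decreasing rule costs strictly more. It does approach the target sooner, so we now make the timing part of the problem.

\section{The least cost of a guaranteed target}
\label{sec:target}

A \emph{roadmap} is a list of milestones $(T_i,m_i)$ with
\[
0=T_0<T_1<\dots<T_n=T,\qquad k_0=m_0<m_1<\dots<m_n=\bar k .
\]
Let $m(t)=m_i$ on $[T_i,T_{i+1})$ and $m(t)=\bar k$ for $t\ge T$. A path \emph{meets} the roadmap if $K_t\ge m(t)$ for all $t$. In particular it never falls below $k_0$. A rule \emph{guarantees} the roadmap if all its equilibria from $k_0$ meet it.

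\subsection{Break-even premium and bonuses}
Under the change of time $x=(e^{rt}-1)/r$, a path $K_t=\cK(x)$ satisfies
\begin{equation}\label{eq:time}
r\dot K-\ddot K=-(1+rx)^2\,\cK''(x).
\end{equation}
The bound $\ddot K\le r\dot K$ thus expresses concavity in $x$. We denote by $x_i$ the image of $T_i$.

\begin{lem}\label{lem:hat}
There is a unique continuous function $\hK\ge0$, of class $C^2$ on each $[T_{i-1},T_i]$, such that $\hK_0=k_0$, $\hK=\bar k$ on $[T,\infty)$,
\begin{equation}\label{eq:hat}
r\dot{\hK}-\ddot{\hK}=\lambda\sigma^-(\hK)\qquad\text{between the dates }T_i,
\end{equation}
and the numbers $b_i=\lambda^{-1}\big(\dot{\hK}_{T_i-}-\dot{\hK}_{T_i+}\big)$, $1\le i\le n$, satisfy
\begin{equation}\label{eq:slack}
b_i\ge0,\qquad \hK_{T_i}\ge m_i,\qquad b_i\big(\hK_{T_i}-m_i\big)=0 .
\end{equation}
It is nondecreasing, and concave as a function of $x$.
\end{lem}

\begin{proof}
Extend $\sigma^-$ by a constant to $k<0$, and let $\Sigma(k)=\int_k^\infty\sigma^-$, which is convex, nonnegative and $C^1$. Consider the functional
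\[
\int_0^{x_n}\Big(\frac{\cK'(x)^2}{2}+\frac{\lambda\Sigma(\cK(x))}{(1+rx)^2}\Big)dx
\]
on the set of $\cK\in H^1(0,x_n)$ with $\cK(0)=k_0$, $\cK(x_n)=\bar k$ and $\cK(x_i)\ge m_i$. It is strictly convex and coercive there, so it has a unique minimizer. This minimizer is characterized by the first order conditions, which are \eqref{eq:hat} and \eqref{eq:slack} for $i<n$. They show that it is concave on $[0,x_n]$.

On a maximal interval where $\cK>\bar k$, we would have $\sigma^-(\cK)=0$ and no kink. Then $\cK$ would be affine with the value $\bar k$ at both ends, which is impossible. Hence $\cK\le\bar k$, so $b_n\ge0$. The extension of $\cK$ by $\bar k$ is therefore concave and nondecreasing.
\end{proof}

If $\sigma(k_0)\ge0$, then $\hK$ is simply the concave envelope of the points $(x_i,m_i)$ in the variable $x$. In general, comparing \eqref{eq:hat} with \eqref{eq:second}, we see that $\hK$ corresponds to the yearly subsidy $\sigma^+(\hK_t)$ together with a bonus $b_i$ per unit at each date $T_i$. With $\hS_t=\hK_t-k_0e^{-\delta t}$, the cost of these payments is
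\begin{equation}\label{eq:Jhat}
\hJ=\av{\sigma^+(\hK)\hS}+B(\hS),\qquad\text{where}\quad B(\varphi)=\sum_{i=1}^ne^{-rT_i}b_i\varphi_{T_i}.
\end{equation}

We record three identities, valid for every test function $\varphi$. Let $\omega_t=\rho\delta k_0e^{-\delta t}/\lambda$. Integration by parts gives
\begin{align}
\lambda^{-1}\av{\dot{\hK}\dot\varphi}&=\av{\sigma^-(\hK)\varphi}+B(\varphi),\label{eq:W1}\\
\lambda^{-1}\av{\dot{\hS}\dot\varphi}&=\av{(\sigma^-(\hK)+\omega)\varphi}+B(\varphi).\label{eq:W2}
\end{align}
If $K$ is a subsidized path and $\xi=K-\hK$, then \eqref{eq:weak} and \eqref{eq:W1} give
\begin{equation}\label{eq:W3}
\av{s\varphi}=\lambda^{-1}\av{\dot\xi\dot\varphi}+\av{(\sigma(K)+\sigma^-(\hK))\varphi}+B(\varphi).
\end{equation}

\begin{thm}\label{thm:lower}
The infimum of the cost, over the equilibria of the rules which guarantee the roadmap, equals $\hJ$. More precisely:
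\begin{enumerate}
\item[(a)] If a rule has no trap, each of its equilibria $K$ which meets the roadmap satisfies $K\ge\hK$ and $J(K)\ge\hJ$.
\item[(b)] There are rules satisfying \eqref{eq:crossing} whose unique equilibrium meets the roadmap, with $k^*$ arbitrarily close to $\bar k$ and cost arbitrarily close to $\hJ$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Theorem \ref{thm:crossing}(b), $\psi>\sigma$ on $[k_0,\bar k)$. Since $\psi\ge0$, we get $\psi-\sigma\ge\sigma^-$ there. Suppose that $\xi=K-\hK$ is negative on a maximal open interval $I$. Then $I\subset(0,T)$ and $\xi$ vanishes at both ends. By \eqref{eq:slack}, $I$ contains no $T_i$ with $b_i>0$, so $\xi$ is $C^2$ on $I$. On $I$ we have $k_0\le K<\hK\le\bar k$, hence
\[
r\dot\xi-\ddot\xi\ge\lambda\big(\sigma^-(K)-\sigma^-(\hK)\big)\ge0 .
\]
By \eqref{eq:time}, $\xi$ is concave in $x$, so it is nonnegative on $I$. This contradiction proves that $\xi\ge0$.

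Now $J(K)\ge\av{s\hS}$, and we apply \eqref{eq:W3} with $\varphi=\hS$. The first term is nonnegative, by \eqref{eq:W2} with $\varphi=\xi$. In the second, $\sigma(K)+\sigma^-(\hK)\ge\sigma^+(\hK)$. Thus $J(K)\ge\hJ$.

(b) Let $\cK$ be the path $\hK$ in the variable $x$. In the sense of measures on $(0,\infty)$,
\begin{equation}\label{eq:super}
-\cK''\ge\frac{\lambda\sigma^-(\cK)}{(1+rx)^2}.
\end{equation}
This inequality is preserved by the dilations $\cK\mapsto\cK(\kappa\,\cdot)$ with $\kappa\ge1$, because $\kappa/(1+r\kappa x)\ge1/(1+rx)$. It is also preserved by averages, because $\sigma^-$ is convex. For $0<\eta<1$, take a smooth probability density $\chi_\eta$ supported in $[1,1+\eta]$, and let $K^\eta$ be the path corresponding to
\[
x\longmapsto\int\cK(\kappa x)\chi_\eta(\kappa)\,d\kappa .
\]
It satisfies \eqref{eq:super}, starts from $k_0$, lies above $\hK$, and equals $\bar k$ after $T$. It is smooth for $t>0$. Near $t=0$ its second derivative is Lipschitz, since this holds for $\hK$.

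To make the concavity strict, let $Z_t=k_0+M(1-e^{-Mt})$, so that
\[
r\dot Z-\ddot Z=M(r+M)(k_0+M-Z)>0 .
\]
Fix $M$ so large that $Z_{T_1}\ge\bar k$ and $M^2(k_0+M-\bar k)\ge\lambda\sigma^-(0)$. Then $Z$ meets the roadmap and satisfies \eqref{eq:super}. So does $K=(1-\eta)K^\eta+\eta Z$, and moreover $r\dot K-\ddot K>0$. By \eqref{eq:super}, the subsidy defined by \eqref{eq:second} is at least $\sigma^+(K)\ge0$. The path $K$ is regular: the required bound holds on $[0,T]$ by compactness, and afterwards because $K=(1-\eta)\bar k+\eta Z$. By Lemma \ref{lem:rule} and Theorem \ref{thm:crossing}(c), it is the unique equilibrium of a rule satisfying \eqref{eq:crossing}, with $k^*=\bar k+\eta(k_0+M-\bar k)$.

As $\eta\to0$, $K\to\hK$ uniformly and $\dot K\to\dot{\hK}$ boundedly and almost everywhere. By \eqref{eq:weak} and \eqref{eq:W1},
\[
J(K)\longrightarrow\lambda^{-1}\av{\dot{\hK}\dot{\hS}}+\av{\sigma(\hK)\hS}=\hJ .\qedhere
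\]
\end{proof}

\textbf{Numerical illustration.}
Take the parameters of \cite[\S2.3]{ABBC}, where $k_0=30$ GW, $\bar k=60$ GW and the reserve is $70$ GW, with the single deadline $T=10$ years. Then $\sigma(k_0)>0$ and
\[
\hK_t=30+30\,\frac{e^{t/10}-1}{e-1}\ \text{ GW},\qquad 0\le t\le10 .
\]
The premium $\sigma(\hK_t)/h$ rises from about $29$ to $44$ \euro/MWh, whereas the decreasing subsidy of \cite[\S2.4]{ABBC} falls from about $58$ to $44$ \euro/MWh. The bonus is about $950$ \euro/MW. The cost $\hJ$ is about $37$ billion euros, against about $54$ billion for the constant subsidy, which builds much faster. Rules that approach $\hJ$ stay very close to break-even, so they require an accurate knowledge of the costs.

\subsection{Comparison with time-dependent subsidies}
We now compare $\hJ$ with the cost of an arbitrary subsidized path. This covers both subsidies announced as functions of time and the best equilibrium of a rule with several equilibria. Let
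\[
R(z)=\frac z{1-e^{-z}},\qquad \theta^i_t=\frac{e^{rt}-1}{e^{rT_i}-1}.
\]
The function $R$ is increasing and larger than $1$ for $z>0$, and a direct computation gives
\begin{equation}\label{eq:R}
\int_0^{T_i}e^{-rt}\theta^i_t\,dt=\big(R(rT_i)-1\big)\int_{T_i}^\infty e^{-rt}dt .
\end{equation}

\begin{thm}\label{thm:ratio}
Every subsidized path $K$ which meets the roadmap satisfies
\[
\hJ\le\frac{rT}{1-e^{-rT}}\,J(K).
\]
\end{thm}

\begin{proof}
Removing the milestones with $\hK_{T_i}>m_i$ changes neither $\hK$ nor $\hJ$, and $K$ still meets the roadmap. So we may assume that $\hK_{T_i}=m_i$ for all $i$. Then $\xi=K-\hK$ is nonnegative at each $T_i$. Let $j\in\{0,\dots,n\}$ be the first index with $\sigma(m_j)\ge0$. Thus $\sigma^+(m)=0$ before $T_j$, and $\sigma^-(\hK)=0$ after $T_j$. For $k\in[k_0,\bar k]$, and for a function $Y$ with values in this interval, set
\[
\Phi(t,k)=(k-k_0e^{-\delta t})\,\sigma^+(k)+\omega_t(k-m_j)^+,\qquad H(Y)=\av{\Phi(\cdot,Y)} .
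\]
With $D=B(\hS)-\av{\omega(\hK-m_j)^+}$, we have $\hJ=D+H(\hK)$. The theorem follows from the three inequalities
\[
D\ge0,\qquad J(K)\ge D+H(m),\qquad H(\hK)\le R(rT)H(m).
\]

\emph{First inequality.} We use \eqref{eq:W2} with $\varphi=(\hK-m_j)^+$, and then \eqref{eq:W1} with $\varphi=(\hS-\hS_{T_j})^+$. Both functions vanish before $T_j$. This gives
\[
\av{\omega(\hK-m_j)^+}\le\frac1\lambda\int_{T_j}^\infty e^{-rt}\dot{\hK}\dot{\hS}\,dt=B\big((\hS-\hS_{T_j})^+\big)\le B(\hS).
\]

\emph{Second inequality.} For $N\ge1$, define
\[
\varphi^N=(\hS-N\xi^-)^+\ \text{ on }[0,T_j],\qquad \varphi^N=\hS-\xi^-=\min(S,\hS)\ \text{ on }[T_j,\infty).
\]
Since $\xi^-$ vanishes at each $T_i$, this is a test function and $B(\varphi^N)=B(\hS)$. Also $0\le\varphi^N\le S$, so $J(K)\ge\av{s\varphi^N}$. We estimate the first two terms of \eqref{eq:W3} as $N\to\infty$.

On $[T_j,\infty)$ and on $\{\xi\ge0\}$, we have $\dot\xi\dot\varphi^N\ge\dot\xi\dot{\hS}$ almost everywhere. On $[0,T_j]\cap\{\xi<0\}$, almost everywhere,
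\[
\dot\xi\dot\varphi^N=\big(\dot\xi\dot{\hS}+N\dot\xi^2\big)\mathbf 1_{\{N\xi^-<\hS\}}\ge-\big|\dot\xi\dot{\hS}\big|\,\mathbf 1_{\{N\xi^-<\hS\}},
\]
and the right-hand side tends to $0$ boundedly. Consider the test function $\zeta=\xi^+-\xi^-\mathbf 1_{[T_j,\infty)}$. By \eqref{eq:W2} and the bound $\xi^-\le\hK-m$,
\[
\liminf_{N\to\infty}\lambda^{-1}\av{\dot\xi\dot\varphi^N}\ge\lambda^{-1}\av{\dot\zeta\dot{\hS}}\ge-\int_{T_j}^\infty e^{-rt}\omega\,(\hK-m)\,dt
=\av{\omega(m-m_j)^+}-\av{\omega(\hK-m_j)^+}.
\]
Next we look at $(\sigma(K)+\sigma^-(\hK))\varphi^N$. On $[0,T_j]$, it is nonnegative where $\xi\ge0$, and it tends to $0$ boundedly where $\xi<0$. On $[T_j,\infty)$ it is at least $(m-k_0e^{-\delta t})\sigma^+(m)$. Adding these estimates in \eqref{eq:W3} gives $J(K)\ge D+H(m)$.

\emph{Third inequality.} For $z\ge0$ and $k\le\bar k$,
\[
(k-z)\sigma(k)=(k-z)\Big(\rho\alpha+hc+\frac{\rho\delta k}\lambda\Big)-hp+\frac{hp(z+\varepsilon)}{k+\varepsilon}
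\]
is convex in $k$. Hence $\Phi(t,\cdot)$ is convex on $[k_0,\bar k]$. It is also nonnegative and nondecreasing, and it vanishes where $\sigma\le0$. Moreover
\[
\Phi(t,k)=k\sigma^+(k)-k_0e^{-\delta t}\Big(\sigma^+(k)-\frac{\rho\delta}\lambda(k-m_j)^+\Big),
\]
and the last factor is nondecreasing in $k$ by \eqref{eq:slope}. Therefore $d_i(t)=\Phi(t,m_i)-\Phi(t,m_{i-1})$ is nonnegative and nondecreasing in $t$. We claim that
\begin{equation}\label{eq:chord}
\Phi(t,\hK_t)\le\Phi(t,m_{i-1})+\theta^i_t\,d_i(t)\qquad\text{for }T_{i-1}\le t<T_i .
\end{equation}
If $\sigma(\hK_t)\le0$, the left-hand side is zero. Otherwise, let $\tau$ be the first time in $[T_{i-1},t]$ at which $\sigma(\hK)\ge0$. Then $\Phi(t,\hK_\tau)=\Phi(t,m_{i-1})$, since either $\tau=T_{i-1}$ or both sides vanish. On $[\tau,T_i]$ the path $\hK$ is affine in $e^{rt}$, so
\[
\hK_t=(1-\theta)\hK_\tau+\theta m_i\qquad\text{with}\quad\theta=\frac{e^{rt}-e^{r\tau}}{e^{rT_i}-e^{r\tau}}\le\theta^i_t .
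\]
Convexity now gives \eqref{eq:chord}. Using \eqref{eq:R} and the monotonicity of $d_i$, we conclude that
\[
H(\hK)-H(m)\le\sum_{i=1}^nd_i(T_i)\int_0^{T_i}e^{-rt}\theta^i_t\,dt\le\big(R(rT)-1\big)\sum_{i=1}^n\int_{T_i}^\infty e^{-rt}d_i(t)\,dt .
\]
The last sum equals $H(m)-\av{\Phi(\cdot,k_0)}$, which is at most $H(m)$.
\end{proof}

\subsection{Optimality of the factor}
Our examples are S-shaped paths, whose speed grows at a rate close to $\rho>r$ during the take-off. Assume that
\begin{equation}\label{eq:young}
\sigma(0)<0,\qquad\sigma(k_0)\le0 .
\end{equation}
This means that the stationary state $k^\circ$ without subsidy, which is the zero of $\sigma$, is positive and at least $k_0$. Let $K^\circ$ be the equilibrium of the rule $\psi=0$. It is nondecreasing, by Theorem \ref{thm:crossing}(c). Let $\ell(t)=1/(1+e^{-\rho t})$.

\begin{lem}\label{lem:logistic}
Assume \eqref{eq:young}. For all $M,\tau>0$,
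\begin{equation}\label{eq:logistic}
K_t=K^\circ_t+M\big(\ell(t-\tau)-\ell(-\tau)e^{-\delta t}\big)
\end{equation}
is a regular path. Its subsidy satisfies $0<s_t\le CM\ell(t-\tau)$, with $C$ independent of $M$ and $\tau$.
\end{lem}

\begin{proof}
The function $y=K-K^\circ$ vanishes at $0$, and $\dot y>0$. From $\dot\ell=\rho\ell(1-\ell)$ we get
\[
r\dot y-\ddot y+\rho\delta y=M\rho\,\ell^2\big(\delta+2\rho(1-\ell)\big),
\]
where $\ell$ is evaluated at $t-\tau$. By \eqref{eq:second}, $\lambda s$ is the sum of this quantity and of $\lambda(g(K^\circ)-g(K))$. As $g$ is Lipschitz and nonincreasing, and $0\le y\le M\ell$, the bounds on $s$ follow. In particular $s_0>0\ge\sigma(k_0)$.

Clearly $|\ddot y|+|\dddot y|\le C\dot y$. The same bound holds for $K^\circ$, because its speed is a Lipschitz function of the capacity and $\ddot K^\circ=r\dot K^\circ+\lambda\sigma(K^\circ)$.
\end{proof}

\begin{thm}\label{thm:sharp}
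Consider roadmaps with the single milestone $(T,\bar k)$, that is, $n=1$.
\begin{enumerate}
\item[(a)] Let $r,T>0$ and $R'<R(rT)$. There are values of the other parameters, and a regular path $K$ meeting the roadmap, such that $\hJ>R'J(K)$.
\item[(b)] Fix all the parameters except $T$, and assume \eqref{eq:young}. There is $C>0$ such that, for all large $T$,
\[
C^{-1}Te^{-rT}\le\hJ\le CTe^{-rT},
\]
while some regular path meets the roadmap at a cost of at most $Ce^{-rT}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Fix $h,p,\varepsilon,c$ and $k_0>0$ with $g(k_0)>0$. Given a large $\delta$, let $\alpha=g(k_0)/(2\rho)$ and $\lambda=2\rho\delta k_0/g(k_0)$. Then
\[
\sigma(k)=\frac{g(k_0)}2\Big(1+\frac k{k_0}\Big)-g(k),\qquad\omega_t=\frac{g(k_0)}2e^{-\delta t}.
\]
So $\sigma$ does not depend on $\delta$, $\sigma(k_0)=0$, and $K^\circ\equiv k_0$. Let $\gamma=k_0\sigma'(k_0)>0$ and $\bar k=k_0+\Delta$, with $\Delta>0$ small. We have $\hK=k_0+\Delta\min(\theta^1,1)$, and \eqref{eq:Jhat} gives
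\[
\liminf_{\Delta\to0}\frac{\hJ}\Delta\ge\gamma\av{(1-e^{-\delta t})\min(\theta^1,1)} .
\]
By \eqref{eq:R}, the right-hand side tends to $\gamma R(rT)e^{-rT}/r$ as $\delta\to\infty$.

In \eqref{eq:logistic}, take $\tau=T-\rho^{-1/2}$ and choose $M$ so that $K_T=\bar k$. Then $K=k_0+\Delta\zeta$ meets the roadmap, where
\[
\zeta_t=\frac{\ell(t-\tau)-\ell(-\tau)e^{-\delta t}}{\ell(T-\tau)-\ell(-\tau)e^{-\delta T}} .
\]
By \eqref{eq:weak} and an integration by parts, $J(K)=\av{\lambda^{-1}\dot K^2+\omega(K-k_0)+\sigma(K)S}$. Hence
\[
\lim_{\Delta\to0}\frac{J(K)}\Delta=\av{\big(\omega+\gamma(1-e^{-\delta t})\big)\zeta}.
\]
As $\delta\to\infty$, $\zeta$ converges boundedly to $\mathbf 1_{[T,\infty)}$, so this quantity tends to $\gamma e^{-rT}/r$. It remains to choose $\delta$ large and then $\Delta$ small.

(b) The constants below do not depend on $T$. Take $\tau=T$ and $M=4(\bar k-k_0)$ in \eqref{eq:logistic}. The path meets the roadmap as soon as $\ell(-T)\le1/4$. By Lemma \ref{lem:logistic},
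\[
J(K)\le Ce^{-rT}\int_{\mathbb R}e^{-rt}\ell(t)\,dt ,
\]
and the integral is finite because $0<r<\rho$. Theorem \ref{thm:ratio} then gives the upper bound on $\hJ$.

For the lower bound, let $T\ge1$, let $\Delta=\bar k-k^\circ$, and let $t_0$ be the first time at which $\hK=k^\circ$. On $[t_0,T]$,
\begin{equation}\label{eq:late}
\hK_t=k^\circ+\Delta\,\frac{e^{r(t-t_0)}-1}{e^{r(T-t_0)}-1}.
\end{equation}
On $[0,t_0]$, \eqref{eq:hat} and \eqref{eq:slope} show that $z=\dot{\hK}+\rho(k^\circ-\hK)$ satisfies $\dot z\le-\delta z$. Thus
\[
z_0\ge e^{\delta t_0}\dot{\hK}_{t_0}\ge r\Delta\,e^{\rho t_0-rT}.
\]
On the other hand, $\ddot{\hK}\ge-\lambda\sigma^-(0)$ on $[0,1]$ gives $\dot{\hK}_0\le\bar k+\lambda\sigma^-(0)$, so $z_0$ is bounded. It follows that $T-t_0\ge\delta T/\rho-C$. For $t\in[t_0+1,T]$, \eqref{eq:late} and \eqref{eq:slope} yield
\[
\sigma(\hK_t)\ge\frac{\rho\delta\Delta}\lambda(1-e^{-r})\,e^{r(t-T)},\qquad\hS_t\ge k^\circ(1-e^{-\delta}).
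\]
Inserting this in \eqref{eq:Jhat} gives $\hJ\ge C^{-1}(T-t_0-1)e^{-rT}$, which proves the claim.
\end{proof}

\begin{rem}
Apply Lemma \ref{lem:rule} to one of these paths with $J(K)<\hJ$. For the resulting rule, the master equation has exactly one solution, and the equilibrium computed from it meets the roadmap. By Theorem \ref{thm:lower}(a), the same rule has a trap. Outside the monotone class, existence and uniqueness for the master equation therefore do not imply uniqueness of the equilibrium.
\end{rem}

\subsection{Subsidies to installation}
We finally let the planner pay an amount $A(K_t)\ge0$ for each unit installed, and nothing for production. An equilibrium is now a solution of
\begin{equation}\label{eq:install}
\dot K_t=\lambda\big(u_t-\alpha+A(K_t)\big)-\delta K_t,\qquad u_t=\int_t^\infty e^{-\rho(\tau-t)}g(K_\tau)\,d\tau ,
\end{equation}
and its cost is $\av{A(K)(\dot K+\delta K)}$. The subsidy received by an investor no longer depends on later investments, and the traps disappear.

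\begin{prop}\label{prop:install}
Let $K$ be a regular path with subsidy $s$. There is a continuous function $A$, with $0\le A\le\sup_t s_t/\rho$, for which $K$ is the only solution of \eqref{eq:install} starting from $k_0$. Its cost is $J(K)$.
\end{prop}

\begin{proof}
Let $k^*$ be the limit of $K$, and let $a_t=\int_t^\infty e^{-\rho(\tau-t)}s_\tau\,d\tau$. By regularity, $s_t$ and hence $a_t$ converge as $t\to\infty$. Define $A(K_t)=a_t$, and extend $A$ continuously by constants outside $[k_0,k^*)$. By \eqref{eq:model}, $K$ solves \eqref{eq:install}. Its cost is
\[
\av{a(\dot S+\delta S)}=\av{(\rho a-\dot a)S}=J(K).
\]

Uniqueness follows from a comparison argument, as in \cite[Lemma 3.1]{HLS}. Suppose that two solutions start from the same capacity with $u^1_0>u^2_0$. Then $K^1>K^2$ for small $t>0$. As long as this holds, $\frac d{dt}(u^1-u^2)\ge\rho(u^1-u^2)$, because $g$ is nonincreasing. At a first positive time with $K^1=K^2$, we would have $\dot K^1-\dot K^2=\lambda(u^1-u^2)>0$, which is impossible. So $u^1-u^2$ is unbounded, a contradiction.

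Since \eqref{eq:install} is invariant under time shifts, the current capacity determines the current value, and hence the speed. Every solution $\widetilde K$ thus satisfies $\frac d{dt}\widetilde K=v(\widetilde K)$ while it lies in $[k_0,k^*)$, where $v(K_t)=\dot K_t$. As $v$ is positive and Lipschitz there, a solution starting from $k_0$ coincides with $K$.
\end{proof}

This applies to the paths of Theorem \ref{thm:sharp}. In case (a), an installation subsidy guarantees the roadmap and is cheaper than every rule which does so, by a factor arbitrarily close to $rT/(1-e^{-rT})$. There $A=O(\Delta)$, so the constraint $A\le\alpha$ imposed in \cite[\S2.3]{ABBC} holds for small $\Delta$. In case (b), where we do not impose this constraint, the factor grows at least linearly with the deadline.

\end{document}
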